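# Average Marginal Effects in Survey-Weighted Binary Choice Models: Growing Dimension and the Special Role of Logit and Probit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many regressors the usual, uncorrected estimator of an average marginal effect (AME) can tolerate. With $k$ regressors and $n$ observations, Wald inference on a binary choice coefficient generally requires $k=o(n^{1/2})$. We show that Wald inference on survey-weighted logit and probit AMEs remains valid for $k=o(n^{3/4})$, and that this exponent is sharp. The two links owe this property to different mechanisms, which require different conditions on the design and the weights. They are also the only regular links that possess it: every other link has a bias of order $k/n$ at some parameter values, even with Gaussian regressors.

**Keywords:** Average Marginal Effect, Growing dimension, Leave-one-out analysis, Logit, Probit, Survey data

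## 1 Introduction

Empirical studies of binary survey outcomes usually report average marginal effects, often from models with many controls. Maximum likelihood is known to be fragile in such models. Its bias is typically of order $k/n$, which is comparable to the standard error once $k$ is of order $n^{1/2}$ (Portnoy, 1988; Cattaneo, Jansson and Ma, 2019). In logit models this bias inflates the coefficients (Sur and Candès, 2019).

The simulations of Jasiak and Tuvaandorj (2023) suggest that AMEs behave differently. As a benchmark for their selective inference procedure, they report the size of the ordinary survey-weighted $t$-test in the full logit model. With $n/4$ regressors and $n=200,400,800$, the 5% test of a coefficient rejects in 25.1%, 37.4% and 58.9% of the samples. The test of the corresponding AME rejects in 15.0%, 14.1% and 13.6%. They note that the second distortion is smaller. What is more striking is that it does not grow with $n$, as it would under a bias of order $k/n$. We ask when the AME escapes this bias, and how many regressors it can then tolerate.

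Our answer has three parts. First, we expand the survey-weighted AME estimator into a linear term, an explicit bias term, and a remainder of order $(k/n)^2+\sqrt k/n$. The expansion holds for all $k=o(n)$, for general links, and without sparsity. Second, we show that the bias term is negligible in two cases:

- the logit model, when the regressor of interest is linear and homoskedastic given the controls, and conditionally normal if continuous;
- the probit model, however the regressor of interest depends on the controls, when leverages are concentrated and the weights are unrelated to the regressors.

The ordinary Wald interval is then valid for $k=o(n^{3/4})$. An exact calculation of the next bias term shows that it can fail at $k\asymp n^{3/4}$. Third, we prove that no other regular link has this cancellation, and that the conditions for logit and probit cannot be dropped.

Two earlier findings anticipate the cancellation. Zhang, Liu and Chu (2025) show, for a fixed number of covariates, that g-computation with a correctly specified canonical link has no $O(n^{-1})$ bias in randomized trials. Fernández-Val (2009) shows that fixed effects probit AMEs have no leading incidental parameter bias in the absence of heterogeneity. These are counterparts of our logit and probit mechanisms. Neither gives the dimension threshold or the characterizations obtained here.

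In growing dimension, the closest result is that of Lin et al. (2024). For general $Z$-estimators, they obtain an expansion with remainder of order $(k/n)^{3/2}+\sqrt k/n$, up to logarithms, and justify the jackknife for $k$ below $n^{2/3}$. Zhao et al. (2026) develop jackknife-based adjustments for trials with many covariates. In our more specific model, the sharper remainder takes the AME past $n^{2/3}$ with no correction at all. Our bias term is a survey-weighted analogue of the classical one of Cordeiro and McCullagh (1991). The proofs use the leave-one-out approximation of El Karoui (2018) and Sur and Candès (2019).

Section 2 describes the model, and Section 3 states the results. Section 4 returns to the simulation evidence, and Section 5 concludes. Proofs are in Appendix A.

**Notations and terminology.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms of a matrix. The sub-Gaussian norm of a vector is $\|x\|_{\psi_2}\equiv\sup_{\|b\|=1}\|b'x\|_{\psi_2}$, and $e_j$ is the $j$-th unit vector. The logistic and normal CDFs are $\Lambda$ and $\Phi$. Primes denote transposes, and dots denote derivatives with respect to the linear index.

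## 2 Model

Let $(y_i,x_i',w_i)'$, $i=1,\dots,n$, be independent observations from a triangular array. The outcome $y_i$ is binary and $w_i>0$ is a survey weight. The vector $x_i=(1,D_i,z_i')'\in\mathbb R^k$ contains the regressor of interest $D_i$ and the controls $z_i$. For a CDF $F$ with density $f$, we assume
$$P[y_i=1\mid x_i,w_i]=F(x_i'\theta_0).\tag{2.1}$$
The weights may thus depend on the regressors, as under exogenous stratification, but carry no further information about the outcome.

Write $\bar E[h]\equiv n^{-1}\sum_iE[h(y_i,x_i,w_i)]$, and scale the weights so that $\bar E[w]=1$. The *population distribution* of $x$ is the one with expectations $\bar E[w\,h(x)]$.

**Weighted likelihood.** The estimator $\hat\theta$ maximizes
$$\mathcal L(\theta)\equiv n^{-1}\sum_{i=1}^n w_i\{y_i\log F(x_i'\theta)+(1-y_i)\log(1-F(x_i'\theta))\}.$$
Define
$$\omega\equiv\frac f{F(1-F)},\qquad \iota\equiv\omega f,\qquad \nu\equiv\dot f/f,\qquad s(y,t)\equiv\omega(t)(y-F(t)).$$
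The score is $S(\theta)\equiv n^{-1}\sum_iw_ix_is(y_i,x_i'\theta)$, and $\hat H(\theta)\equiv-\partial S(\theta)/\partial\theta'$. At the true index, and conditionally on $(x,w)$, direct calculation gives
$$E s=0,\quad Es^2=-E\dot s=\iota,\quad E[s\dot s]=\dot\omega f,\quad E\ddot s=-2\dot\omega f-\omega\dot f,\quad Es^3=\omega\dot f-\dot\omega f.\tag{2.2}$$

**Average marginal effects.** Let $\beta\equiv e_2'\theta$ be the coefficient on $D$. The marginal effect is $\mathrm{ME}(x,\theta)\equiv m(x,x'\theta,\beta)$, where
$$m(x,t,\beta)\equiv\begin{cases}\beta f(t),&D\text{ continuous},\\ F(t+(1-D)\beta)-F(t-D\beta),&D\text{ binary}.\end{cases}$$
The population and sample AMEs are
$$\rho(\theta)\equiv\bar E[w\,\mathrm{ME}(x,\theta)],\qquad\hat\rho(\theta)\equiv\frac{\sum_iw_i\mathrm{ME}(x_i,\theta)}{\sum_iw_i}.$$
We study $\hat\rho\equiv\hat\rho(\hat\theta)$ as an estimator of $\rho_0\equiv\rho(\theta_0)$.

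**Wald interval.** Functions written without arguments are evaluated at $\theta_0$. Let
$$H\equiv\bar E[w\iota xx'],\qquad V\equiv H^{-1}\bar E[w^2\iota xx']H^{-1},\qquad\gamma\equiv H^{-1}\nabla\rho(\theta_0),$$
$$\psi_i(\theta)\equiv w_i\{\mathrm{ME}(x_i,\theta)-\rho_0+\gamma'x_i\,s(y_i,x_i'\theta)\}.$$
The influence function is $\psi_i\equiv\psi_i(\theta_0)$, and $\sigma_n^2\equiv n^{-1}\sum_i\mathrm{Var}(\psi_i)$. With $\bar w\equiv n^{-1}\sum_iw_i$ and $\hat\gamma\equiv\hat H(\hat\theta)^{-1}\nabla\hat\rho(\hat\theta)$, set
$$\hat\psi_i\equiv w_i\{(\mathrm{ME}(x_i,\hat\theta)-\hat\rho)/\bar w+\hat\gamma'x_i\,s(y_i,x_i'\hat\theta)\}.$$
Let $\hat\sigma^2$ be the mean square of the $\hat\psi_i$ after centering within strata. The usual level $1-\zeta$ interval is $\mathrm{CI}\equiv[\hat\rho\pm\Phi^{-1}(1-\zeta/2)\hat\sigma/\sqrt n]$.

## 3 Inference on Average Marginal Effects

### 3.1 Asymptotic validity

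Define
$$B_n\equiv\frac1{2n}\bar E\big[w(\ddot m-\gamma'x\,\omega\dot f)\,x'Vx\big]+\frac1n\bar E\big[w\,\gamma'x\,\dot\omega f\,(w\,x'H^{-1}x-x'Vx)\big].\tag{3.1}$$
In general $B_n=O(k/n)$. The second term is specific to survey weighting, since it vanishes when the weights are equal. We state the results first and then give Assumptions 1–3.

**Proposition 3.1 (Bias expansion).** *Under Assumption 1, if $k/n\to0$, then*
$$\hat\rho-\rho_0=n^{-1}\sum_{i=1}^n\psi_i+B_n+O_p\!\left(\frac{k^2}{n^2}+\frac{\sqrt k}n\right).$$
*The same expansion holds for the coefficient $\beta$, on taking $m(x,t,\beta)=\beta$.*

**Proposition 3.2 (Cancellation).** *Let Assumption 1 hold, and let $\rho$ be the AME.*

*(i) If $F=\Lambda$ and Assumption 2 holds, then $B_n=O(1/n)$.*

*(ii) If $F=\Phi$ and Assumption 3 holds, then $B_n=O(\sqrt k/n)$.*

**Corollary 3.3 (Validity of the uncorrected interval).** *Suppose that the observations are identically distributed within each of a fixed number of strata, and that $\liminf\sigma_n>0$. In either case of Proposition 3.2, if $k=o(n^{3/4})$, then $P[\rho_0\in\mathrm{CI}]\to1-\zeta$.*

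**Assumption 1 (Sampling and link regularity).**

(a) Model (2.1) holds. For a constant $C$, we have $\|x_i\|_{\psi_2}\le C$, $C^{-1}\le w_i\le C$, $\lambda_{\min}(\bar E[xx'])\ge C^{-1}$ and $\|\theta_0\|\le C$.

(b) $F$ is fixed and infinitely differentiable, with $f>0$ and $\dot s<0$. Each derivative of positive order of $F$, $s(0,\cdot)$ and $s(1,\cdot)$ is bounded.

We call a link *regular* if it satisfies (b). The logit link is regular, as is the skewed link $\Lambda^2$. So is the probit link: the derivatives of $\log\Phi(t)+t^2/2$ are the cumulants of $N(t,1)$ truncated to $(0,\infty)$, a log-concave law with variance below one.

**Assumption 2 (Linear regressor of interest).** In the population, $E[D\mid z]$ is affine in $z$ and $\mathrm{Var}(D\mid z)$ is constant. In the continuous case, $D$ is normal given $z$.

This covers a randomized binary treatment and a continuous regressor with a Gaussian linear first stage. It places no further restriction on the controls or the weights. It allows the AME to be written as $\bar E[w\,r(x)F(x'\theta)]$ with $r$ linear in $x$, as in Stoker (1986). The logit score equations force fitted probabilities and outcomes to have the same weighted sample moment against such an $r$.

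**Assumption 3 (Balanced weights and leverages).**

(a) For some number $d_w$, we have $\bar E[w^2h(x)]=d_w\bar E[w\,h(x)]$ for all integrable $h$.

(b) The variance of $x'H^{-1}x$ under $\bar E$ is $O(k)$.

Part (a) holds when the weights are unrelated to the regressors. Part (b) holds, by the Hanson–Wright inequality, when the $z_i$ are copies of a bounded linear transformation of a vector with independent, centered, uniformly sub-Gaussian entries. In that case $D_i$ may depend on $z_i$ in any way. The mechanism here is that estimation noise smooths the fitted response curve. Smoothing $\Phi$ by Gaussian noise only rescales its argument, and to first order the inflation of the coefficients undoes the rescaling.

### 3.2 Sharpness and necessity

For the converse results we use a *benchmark design*. The observations are i.i.d. with $w_i=1$ and $x_i=(u_i',v_i')'$. The block $u_i\in\mathbb R^d$ begins with $(1,D_i)$ and has a fixed sub-Gaussian distribution with $E[uu']$ nonsingular. The block $v_i\sim N(0,I_p)$ is independent of $u_i$. We take $\theta_0=(\alpha',0')'$ with $\alpha$ fixed, $p\to\infty$ and $p/n\to0$.

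The *two-group design* is the special case $u=(1,D)'$ with $D\sim\mathrm{Bernoulli}(1/2)$. There, $\eta_j$ denotes the true index when $D=j$.

**Proposition 3.4 (The exponent 3/4 is sharp).** *In the two-group design, suppose $\liminf p/n^{3/4}>0$. Then*
$$\hat\rho-\rho_0=n^{-1}\sum_{i=1}^n\psi_i+K\frac{p^2}{n^2}+O_p\big((p/n)^{5/2}\big)$$
*in each of the following cases.*

*(i) $F=\Lambda$, with*
$$K=\frac{(f(\eta_1)-f(\eta_0))(\dot f(\eta_1)+\dot f(\eta_0))}{(f(\eta_0)+f(\eta_1))^2}.$$

*(ii) $F=\Phi$ and $\eta_1=-\eta_0=\eta$, with $\chi\equiv1/\omega$ and*
$$K=-\frac{\ddot\chi(\eta)\dot\omega(\eta)f(\eta)}{\iota(\eta)^2}=\frac{(4-\pi)^2}{4\sqrt{2\pi}}\,\eta+O(\eta^3)\quad\text{as }\eta\to0.$$

This design satisfies Assumptions 1–3. If $p/n^{3/4}\to c>0$, then $\sqrt n(\hat\rho-\rho_0)$ is asymptotically normal with mean $Kc^2$, so the interval undercovers whenever $K\ne0$. If $p\asymp n^a$ with $3/4<a<1$ and $K\neq0$, its coverage tends to zero.

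In any benchmark design, $V=H^{-1}$ is block diagonal with lower block $I_p/E[\iota]$, and $\gamma=(\gamma_u',0')'$. Hence
$$B_n=\frac p{2nE[\iota]}\mathcal B(\alpha)+O(1/n),\qquad\mathcal B(\alpha)\equiv E[\ddot m-\gamma_u'u\,\omega\dot f].\tag{3.2}$$
When $\mathcal B(\alpha)\ne0$, Proposition 3.1 shows that the bias is negligible relative to $n^{-1/2}$ if and only if $k=o(n^{1/2})$.

For the *coefficient* in the two-group design, $\mathcal B=\nu(\eta_0)-\nu(\eta_1)$. This is nonzero for logit and probit unless $\beta=0$. The coefficient and the AME from the same fit can therefore have thresholds $n^{1/2}$ and $n^{3/4}$, respectively.

**Proposition 3.5 (Only logit and probit).** *Let $\rho$ be the AME.*

*(i) Consider the benchmark design with $u=(1,D)'$, $D\sim N(0,1)$, and a regular link $F$. Then $\mathcal B(\alpha)=0$ for all $\alpha$ if and only if $F$ is, up to location and scale, $\Lambda$ or $\Phi$.*

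*(ii) Consider any benchmark design with $F=\Lambda$. If Assumption 2 fails, then $\mathcal B(\alpha)\neq0$ for Lebesgue-almost every $\alpha$.*

*(iii) Consider the two-group design with $F=\Phi$, $\eta_0=0$ and small $\eta_1\ne0$. Modify it so that either the weight, or the common variance of the controls, differs between the two groups. In either case $nB_n/p$ has a nonzero limit.*

By (iii), neither part of Assumption 3 can be dropped. In particular, weights that depend on a randomized treatment can reduce the probit threshold to $n^{1/2}$, whereas the logit interval remains valid for $k=o(n^{3/4})$.

## 4 Simulation evidence

The standard stratified design of Jasiak and Tuvaandorj (2023, Table 1) satisfies Assumptions 1 and 2. It has $\eta_1=-\eta_0=0.5$ and $\bar E[w^2]=1.2$. For the coefficient, (3.1) gives $B_n\approx1.25\,k/n$, against an asymptotic standard deviation of $4.52/\sqrt n$. For the AME, $B_n=O(1/n)$.

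The table compares the rejection rates (%) implied by these normal approximations with the rates they report for $n/4$ non-constant regressors.

| $n$ | Coefficient, implied | Coefficient, reported | AME, implied | AME, reported |
|---|---|---|---|---|
| 200 | 17 | 25.1 | 5 | 15.0 |
| 400 | 29 | 37.4 | 5 | 14.1 |
| 800 | 50 | 58.9 | 5 | 13.6 |

The comparison is informal, since $k/n$ is not small. Still, $B_n$ accounts for almost the entire gap between the two tests. Both retain an excess of 8 to 10 points, plausibly because the standard errors are too small when $k/n$ is fixed.

## 5 Conclusion

Under the stated design conditions, uncorrected logit and probit AMEs tolerate $o(n^{3/4})$ regressors. The exponent is sharp, and no other regular link shares the underlying cancellation. With survey weights that depend on the regressors, the logit cancellation survives while the probit one need not. These results concern correctly specified models fixed in advance. They do not cover outcome-dependent weights or inference conditional on selection, and they place no limit on what bias-corrected estimators can achieve.

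## Appendix A: Proofs

### A.1 Preliminaries

Let $\kappa\equiv k/n$ and $\varepsilon\equiv\sqrt k/n$, so that $n^{-1}\le\varepsilon\le\kappa$ and $\varepsilon^2=\kappa/n$. Put $t_i\equiv x_i'\theta_0$, $\beta_0\equiv e_2'\theta_0$ and $s_i(t)\equiv w_is(y_i,t)$. Note that $|s_i(t)|\le C(1+|t|)$.

Write $U=O_L(a)$ if $(E\|U\|^q)^{1/q}\le C_qa$ for every $q\ge1$, uniformly in the observation indices. An event is *negligible* if its probability is $O(n^{-q})$ for every $q$. All variables to which we apply moment bounds are $O_L(n^C)$ for some $C$. By Cauchy–Schwarz, identities that fail only on negligible events may therefore be used in these bounds. We use three facts repeatedly.

**(F1)** $O_L$ bounds multiply and are preserved by averaging, by the Hölder and Minkowski inequalities. An average of independent, centered $O_L(1)$ scalars is $O_L(n^{-1/2})$.

**(F2)** We have $x_i=O_L(\sqrt k)$. Let $b$ and $A$ be functions of the observations other than $i$, with $\|b\|$ and $\|A\|_*$ both $O_L(a)$. Then $x_i'b$ and $x_i'Ax_i$ are $O_L(a)$. This follows by conditioning and the singular value decomposition.

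**(F3)** If each $a_j$ is a uniformly bounded function of observation $j$, then
$$\Big\|n^{-1}\sum_j(a_jx_jx_j'-E[a_jx_jx_j'])\Big\|_2=O_L(\sqrt\kappa).$$
This is the standard net and Bernstein bound; see Jasiak and Tuvaandorj (2023, Appendix A.1). In particular, $\|n^{-1}\sum_jx_jx_j'\|_2=O_L(1)$. By Cauchy–Schwarz, $n^{-1}\sum_ja_jx_j=O_L(a)$ for *arbitrarily dependent* scalars $a_j=O_L(a)$.

**Localization.** Let $\Theta$ be the closed unit ball around $\theta_0$. A subscript $-i$ indicates that observation $i$ is omitted, keeping the divisor $n$.

By the Paley–Zygmund and Chebyshev inequalities, there are positive constants $c_1,c_2,C_1$ such that each set
$$\{x:|b'x|\ge c_1,\ |x'\theta|\le C_1\},\qquad\|b\|=1,\ \theta\in\Theta,$$
has probability at least $2c_2$ under $\bar E$. Thus $H$ has eigenvalues bounded away from zero, and $\|V\|_2$ and $\|\gamma\|$ are bounded.

These sets form a class of VC dimension $O(k)$. The expected uniform deviation of their empirical frequencies is $O(\sqrt\kappa)$ (Vershynin, 2018, Theorem 8.3.23, whose proof uses only independence). By the bounded differences inequality, outside a negligible event each set contains at least $c_2n$ observations. Since $-\dot s$ is bounded below on $[-C_1,C_1]$, for some $c_0>0$ we then have
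$$\lambda_{\min}(\hat H(\theta))\ge\lambda_{\min}(\hat H_{-i}(\theta))\ge c_0\qquad\text{for all }\theta\in\Theta\text{ and all }i.\tag{A.1}$$

For unit $b$, the variables $b'x_is_i(t_i)$ are centered and uniformly sub-exponential. Bernstein's inequality and a net show that, outside a negligible event, $\|S(\theta_0)\|$ and all $\|S_{-i}(\theta_0)\|$ are at most $c_0/2$. They are also $O_L(\sqrt\kappa)$ by (F1).

From now on, $\hat\theta$ and $\hat\theta_{-i}$ denote maximizers over $\Theta$. Set $\Delta\equiv\hat\theta-\theta_0$ and $\Delta_i\equiv\hat\theta_{-i}-\theta_0$. By (A.1), $\|\Delta\|\le\|S(\theta_0)\|/c_0\le1/2$, and likewise for $\Delta_i$. Outside a negligible event, these maximizers are therefore interior and equal the unrestricted ones. Moreover,
$$\Delta=O_L(\sqrt\kappa),\qquad\Delta_i=O_L(\sqrt\kappa).$$

Let $A_i\equiv\hat H_{-i}(\hat\theta_{-i})^{-1}$ when $\lambda_{\min}(\hat H_{-i}(\hat\theta_{-i}))\ge c_0$, and $A_i\equiv0$ otherwise. The pair $(A_i,\hat\theta_{-i})$ is independent of observation $i$. Put $\ell_i\equiv x_i'A_ix_i/n=O_L(\kappa)$.

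### A.2 Leave-one-out bounds

Since $s_i$ is decreasing, the equation $\tilde s_i=s_i(x_i'\hat\theta_{-i}+\ell_i\tilde s_i)$ has a unique solution, and $|\tilde s_i|\le|s_i(x_i'\hat\theta_{-i})|$. Thus $\tilde s_i=O_L(1)$ and $\tilde s_i=s_i(x_i'\hat\theta_{-i})+O_L(\kappa)$.

**Lemma A.1 (Effect of one observation).** *Under the conditions of Proposition 3.1,*
$$\hat\theta-\hat\theta_{-i}=n^{-1}A_ix_i\tilde s_i+O_L(\varepsilon^2)=O_L(\varepsilon).\tag{A.2}$$
*If $b=O_L(a)$ does not depend on observation $i$, then $b'(\hat\theta-\hat\theta_{-i})=O_L(a/n)$. For $j\ne i$,*
$$x_j'(\hat\theta-\hat\theta_{-i})=O_L(\varepsilon),\qquad x_i'(\hat\theta-\hat\theta_{-i})=\ell_i\tilde s_i+O_L(\varepsilon).\tag{A.3}$$
*Both $x_j'\Delta$ and $x_j'\Delta_i$ equal $x_j'\Delta_j+O_L(\kappa)=O_L(\sqrt\kappa)$.*

*Proof.* Let $g_i\equiv n^{-1}A_ix_i\tilde s_i=O_L(\varepsilon)$ and $\tilde\theta\equiv\hat\theta_{-i}+g_i$. Since $\varepsilon\le n^{-1/2}$, we have $\tilde\theta\in\Theta$ outside a negligible event. For $j\ne i$, (F2) applied to $A_ix_j$ gives $x_j'g_i=O_L(\varepsilon)$. By $S_{-i}(\hat\theta_{-i})=0$ and the definition of $\tilde s_i$,
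$$S(\tilde\theta)=-\hat H_{-i}(\hat\theta_{-i})g_i+n^{-1}x_i\tilde s_i+n^{-1}\sum_{j\ne i}x_j\,O((x_j'g_i)^2).$$
The first two terms cancel, and the last is $O_L(\varepsilon^2)$ by (F3). By (A.1), $\|\hat\theta-\tilde\theta\|\le\|S(\tilde\theta)\|/c_0$, which proves (A.2). The other claims follow from (A.2) and (F2). $\square$

Define $L_i\equiv n^{-1}H^{-1}x_is_i(t_i)$ and $L\equiv\sum_iL_i$.

**Lemma A.2 (Averaging gains an order).** *Under the conditions of Proposition 3.1:*

*(a) $\Delta=L+O_L(\kappa)$ and $\|E\Delta_i\|=O(\kappa)$.*

*(b) $\|A_i-H^{-1}\|_*=O_L(k\sqrt\kappa)$ and $\|EA_i-H^{-1}\|_*=O(k\kappa)$.*

*(c) Let $G$ be nonrandom with $\|G\|_2=O(1)$. Let $a_i(t,\beta)$ be a function determined by observation $i$. Suppose that it and its partial derivatives up to order two are bounded by $U_i(1+|t|)$ for $|\beta-\beta_0|\le1$, where $U_i=O_L(1)$. Then*
$$n^{-1}E\big[a_i(x_i'\hat\theta_{-i},\hat\beta_{-i})\,x_i'GA_ix_i\big]=n^{-1}E\big[a_i(t_i,\beta_0)\,x_i'GH^{-1}x_i\big]+O(\kappa^2).$$

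*Proof.* (a) Expanding $S(\hat\theta)=0$ gives
$$H\Delta=S(\theta_0)-(\hat H(\theta_0)-H)\Delta+n^{-1}\sum_jx_j\,O((x_j'\Delta)^2).$$
The last two terms are $O_L(\kappa)$ by (F3) and Lemma A.1. The second claim follows from $EL=0$ and (A.2).

(b) Write $W\equiv\hat H_{-i}(\hat\theta_{-i})-H=W_1+W_2$, where $W_1\equiv\hat H_{-i}(\theta_0)-H$. Then $\|W_1\|_2=O_L(\sqrt\kappa)$ and $\|EW_1\|_2=O(1/n)$. By Lemma A.1,
$$W_2=-n^{-1}\sum_{j\ne i}q_jx_jx_j',\qquad q_j=\ddot s_j(t_j)\,x_j'\Delta_j+O_L(\kappa)=O_L(\sqrt\kappa).$$
Since $x_j'x_l=O_L(\sqrt k)$ for $j\ne l$,
$$\|W_2\|_F^2=n^{-2}\sum_{j,l\neq i}q_jq_l(x_j'x_l)^2=O_L(\kappa(k+k^2/n)).$$
Hence $\|W\|_F^2=O_L(k\kappa)$.

Because $\Delta_j$ is independent of observation $j$, it may be replaced by $E\Delta_j$ in $E[q_jx_jx_j']$. Part (a) and $\|x_jx_j'\|_*=O_L(k)$ then give $\|EW\|_*=O(k\kappa)$.

Outside a negligible event,
$$A_i-H^{-1}=-H^{-1}WH^{-1}+H^{-1}WA_iWH^{-1}.$$
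Both claims follow from $\|W\|_*\le\sqrt k\|W\|_F$ and $\|WA_iW\|_*\le\|W\|_F^2/c_0$.

(c) Taylor expansion gives $a_i(x_i'\hat\theta_{-i},\hat\beta_{-i})=a^0+a^1+O_L(\kappa)$, where
$$a^0\equiv a_i(t_i,\beta_0),\qquad a^1\equiv\{\dot a_i(t_i,\beta_0)x_i+\partial_\beta a_i(t_i,\beta_0)e_2\}'\Delta_i=O_L(\sqrt\kappa).$$
Also $n^{-1}x_i'GA_ix_i=Q^0+Q^1$, where $Q^0\equiv n^{-1}x_i'GH^{-1}x_i=O_L(\kappa)$ and, by (b) and (F2), $Q^1=O_L(\kappa^{3/2})$. The product is
$$a^0Q^0+a^0Q^1+a^1Q^0+O_L(\kappa^2).$$
Given observation $i$, the conditional mean of $Q^1$ is $O_L(\kappa^2)$ by (b), and that of $a^1$ is $O_L(\kappa)$ by (a). Both cross terms therefore have mean $O(\kappa^2)$. $\square$

### A.3 Proof of Proposition 3.1

Write $\psi_i(\theta)=h_i(x_i'\theta,\beta)$. For $|\beta-\beta_0|\le1$, the partial derivatives of $h_i$ of orders one to four are bounded by $C(1+|\gamma'x_i|)=O_L(1)$.

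For nonrandom $\theta$, let $\Psi_i(\theta)\equiv E\psi_i(\theta)$ and $\Psi\equiv n^{-1}\sum_i\Psi_i$. Their derivatives of orders one to four are bounded multilinear forms on $\Theta$. By construction,
$$\Psi(\theta_0)=0,\qquad\nabla\Psi(\theta_0)=\nabla\rho(\theta_0)-H\gamma=0.$$
Since $S(\hat\theta)=0$,
$$\bar w(\hat\rho-\rho_0)=n^{-1}\sum_i\psi_i+T,\qquad T\equiv n^{-1}\sum_i\{\psi_i(\hat\theta)-\psi_i(\theta_0)\}.\tag{A.4}$$

**Step 1: Variance of $T$.** Let $\Gamma_i\equiv n^{-1}\sum_{j\ne i}\nabla\psi_j(\hat\theta_{-i})$, where $\nabla\psi_j=\dot h_jx_j+\partial_\beta h_je_2$. Evaluated at $\theta_0$, this sum has mean $O(1/n)$, and each centered coordinate is $O_L(n^{-1/2})$. Moving to $\hat\theta_{-i}$ changes $\dot h_j$ and $\partial_\beta h_j$ by $O_L(\sqrt\kappa)$. By (F3), and the same argument for the full sample,
$$\Gamma_i=O_L(\sqrt\kappa),\qquad n^{-1}\sum_j\nabla\psi_j(\hat\theta)=O_L(\sqrt\kappa).\tag{A.5}$$
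Since $\Gamma_i$ does not depend on observation $i$, Lemma A.1 gives
$$T-T_{-i}=n^{-1}\{\psi_i(\hat\theta)-\psi_i(\theta_0)\}+\Gamma_i'(\hat\theta-\hat\theta_{-i})+O_L(\varepsilon^2)=O_L(\sqrt\kappa/n).$$
By the Efron–Stein inequality,
$$\mathrm{Var}(T)\le\sum_iE(T-T_{-i})^2=O(\varepsilon^2).\tag{A.6}$$

**Step 2: Own-observation bias.** By independence and (A.2), $E\psi_i(\hat\theta_{-i})=E\Psi_i(\hat\theta_{-i})=E\Psi_i(\hat\theta)+O(\varepsilon)$. By Lemma A.1,
$$\psi_i(\hat\theta)-\psi_i(\hat\theta_{-i})=\dot h_i(x_i'\hat\theta_{-i},\hat\beta_{-i})\,s_i(x_i'\hat\theta_{-i})\,\ell_i+O_L(\kappa^2+\varepsilon).$$
Apply Lemma A.2(c) with $a_i=\dot h_is_i$ and $G=I_k$. Since $\dot h=w(\dot m+\gamma'x\,\dot s)$, (2.2) yields
$$ET=E\Psi(\hat\theta)+n^{-1}\bar E[w^2\gamma'x\,\dot\omega f\,x'H^{-1}x]+O(\kappa^2+\varepsilon).\tag{A.7}$$

**Step 3: Curvature bias.** Let $G\equiv\nabla^2\Psi(\theta_0)$, and let $G_3$ be the third derivative at $\theta_0$. Then
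$$\Psi(\hat\theta)=\tfrac12\Delta'G\Delta+\tfrac16G_3[\Delta,\Delta,\Delta]+O_L(\kappa^2).$$
By Lemma A.2(a), replacing $\Delta$ by $L$ in the cubic term costs $O_L(\kappa^2)$. As the $L_i$ are independent and centered,
$$EG_3[L,L,L]=\sum_iEG_3[L_i,L_i,L_i]=O(n\varepsilon^3)=O(\kappa^2).$$

Lemma A.2(a) also gives $\Delta'G\Delta=2L'G\Delta-L'GL+O_L(\kappa^2)$. Since $E[L_i'G\Delta_i]=0$, (A.2) and Lemma A.2(c) imply
$$\begin{aligned}E[L_i'G\Delta]&=n^{-2}E\big[s_i(t_i)s_i(x_i'\hat\theta_{-i})\,x_i'H^{-1}GA_ix_i\big]+O(\kappa^2/n)\\&=E[L_i'GL_i]+O(\kappa^2/n).\end{aligned}$$
Summing over $i$, we obtain $E\Psi(\hat\theta)=\mathrm{tr}(GV)/(2n)+O(\kappa^2)$. By (2.2),
$$\mathrm{tr}(GV)=\bar E\big[w\{\ddot m-\gamma'x(2\dot\omega f+\omega\dot f)\}x'Vx\big]+O(1).\tag{A.8}$$
The $O(1)$ term collects the derivatives of $m$ in $\beta$, which multiply $x'Ve_2$ or $e_2'Ve_2$.

**Step 4: Conclusion.** Steps 1–3 give $T=B_n+O_p(\kappa^2+\varepsilon)$. Dividing (A.4) by $\bar w=1+O_p(n^{-1/2})$ adds an error $O_p(n^{-1}+\kappa n^{-1/2})=O_p(\varepsilon)$. The argument applies equally to $m=\beta$. $\square$

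### A.4 Proofs of Proposition 3.2 and Corollary 3.3

**Logit.** Let $r(x)\equiv(D-E[D\mid z])/\mathrm{Var}(D\mid z)$, computed in the population. It is linear in $x$ by Assumption 2. Gaussian integration by parts, or direct calculation in the binary case, gives
$$\rho(\theta)=\bar E[w\,r(x)\Lambda(x'\theta)]\quad\text{for all }\theta.$$
Here $\omega=1$ and $\iota=f$, so differentiation shows that $\gamma'x=r(x)$. Consequently,
$$\Psi(\theta)=\rho(\theta)-\rho_0+\bar E[w\,r(x)\{\Lambda(x'\theta_0)-\Lambda(x'\theta)\}]=0$$
for all $\theta$. Thus $G=0$. Since $\dot\omega=0$, (3.1) and (A.8) give $B_n=O(1/n)$.

**Probit.** Assumption 3(a) gives $V=d_wH^{-1}$, and a second application of it shows that the second term of (3.1) vanishes.

The identity $\dot f(t)=-tf(t)$ implies $\ddot m=-\theta_0'\nabla_\theta\mathrm{ME}(x,\theta_0)$ for both types of regressor. It also implies $\omega\dot f=-\iota\,x'\theta_0$. Therefore, for any design and weights,
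$$\bar E[w(\ddot m-\gamma'x\,\omega\dot f)]=-\theta_0'\nabla\rho(\theta_0)+\gamma'H\theta_0=0.\tag{A.9}$$
We may thus center $x'Vx$ in the first term of (3.1). Cauchy–Schwarz and Assumption 3(b) give $B_n=O(\sqrt k/n)$. $\square$

**Corollary 3.3.** When $k=o(n^{3/4})$, both $B_n$ and the remainder in Proposition 3.1 are $o_p(n^{-1/2})$. Lyapunov's theorem applies to the $\psi_i$, which are $O_L(1)$ and have means summing to zero.

It remains to show $\hat\sigma-\sigma_n=o_p(1)$. We do so whenever $k=O(n^a)$ for some $a<1$. The second sum in (A.5) equals $\bar w\nabla\hat\rho(\hat\theta)-\hat H(\hat\theta)\gamma$, so $\|\hat\gamma-\gamma\|=O_p(\sqrt\kappa)$. Since $s_i(x_i'\hat\theta)=O_L(1)$, its maximal square is $O_p(n^{c})$ for every $c>0$. By (F3) and Lemma A.1, for small $c$,
$$n^{-1}\sum_i(\hat\psi_i-\psi_i)^2=O_p(n^c\kappa)=o_p(1).$$
Centering within strata is an orthogonal projection, so $\hat\psi_i$ may be replaced by $\psi_i$ in $\hat\sigma$. The law of large numbers completes the proof. $\square$

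### A.5 Proof of Proposition 3.4

Now $n^{-1/2}=O(\kappa^2)$ and $\varepsilon=O(\kappa^{5/2})$. By (A.4) and (A.6), it suffices to compute $E\hat\rho-\rho_0$ up to $O(\kappa^{5/2})$. We write $\approx$ for equality to this order. Let $\iota_j\equiv\iota(\eta_j)$, $\bar\iota\equiv(\iota_0+\iota_1)/2$ and $\lambda\equiv p/(n\bar\iota)$.

**Step 1: The fitted index.** Consider observation 1 and drop its subscript. Let $\mathcal F$ be generated by the other observations, and let $E_j$ denote expectation given $D=j$. Define the $\mathcal F$-measurable quantities
$$b_j\equiv(1,j,0')\Delta_1,\qquad\varsigma\equiv\|[\Delta_1]_v\|,\qquad\tau\equiv\mathrm{tr}([A_1]_{vv})/n.$$
Given all $(D_i,y_i)$, the block $[L]_v$ is centered normal with covariance $(n\bar\iota)^{-2}\sum_is_i(t_i)^2I_p$. Hence $\|[L]_v\|^2=\lambda+O_L(\varepsilon)$. Lemmas A.1 and A.2 give
$$b_j=O_L(\kappa),\qquad\varsigma^2=\lambda+O_L(\kappa^{3/2}),\qquad\tau=\lambda+O_L(\kappa^{3/2}).$$

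We have $v'[\Delta_1]_v=\varsigma Z$, where $Z\sim N(0,1)$ is independent of $(\mathcal F,D,y)$. Concentration of Gaussian quadratic forms gives $\ell_1=\tau+O_L(\varepsilon)$.

Let $\hat s\equiv s(y,x'\hat\theta)=\tilde s_1+O_L(\varepsilon)$ and $\xi\equiv\varsigma Z+\tau\hat s$. By Lemma A.1, the fitted index with $D$ *set* to $j$ is $\eta_j+b_j+\xi+O_L(\varepsilon)$. On the event $\{D=j\}$, with $s$ and its derivatives evaluated at $(y,\eta_j)$,
$$\delta\equiv x'\Delta=b_j+\xi+O_L(\varepsilon),\qquad\hat s=s+\dot s\varsigma Z+O_L(\kappa),$$
and so $\xi=\tau s+\varsigma(1+\tau\dot s)Z+O_L(\kappa^2)$.

For $b\in\{0,b_j\}$, the second, third and fourth moments of $b+\xi$ given $(\mathcal F,D,y)$ are therefore, up to $O_L(\kappa^{5/2})$,
$$\varsigma^2+2\lambda^2\dot s+(b+\lambda s)^2,\qquad3\lambda(b+\lambda s),\qquad3\lambda^2.\tag{A.10}$$

**Step 2: Moments of the fitted score.** The equations $S(\hat\theta)=0$ and $\Delta'S(\hat\theta)=0$, together with exchangeability, give
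$$E_0\hat s\approx E_1\hat s\approx0,\qquad E_0[\hat s\delta]+E_1[\hat s\delta]\approx0.\tag{A.11}$$
Insert $\hat s=s+\dot s\delta+\ddot s\delta^2/2+O_L(\kappa^{3/2})$. The first relation becomes
$$\iota_jEb_j=\lambda E_j[s\dot s+\ddot s/2]+O(\kappa^{3/2}).$$
Combining this with (A.10) and (2.2),
$$\begin{aligned}E_j[\hat s\delta^2]&\approx-\lambda\iota_jEb_j+\lambda^2E_j[s^3+5s\dot s+\tfrac32\ddot s]\approx\lambda^2E_j[s^3+4s\dot s+\ddot s]=\lambda^2(\dot\omega f)(\eta_j),\\E_j[\hat s\delta^3]&\approx3\lambda^2E_j[s^2+\dot s]=0,\qquad E_j[\hat s\delta^4]\approx3\lambda^2E_js=0.\end{aligned}$$

**Step 3: Fitted probabilities.** For both links, $\chi=1/\omega$ has bounded derivatives, since $\omega=s(1,\cdot)-s(0,\cdot)$ is bounded away from zero. We have $y-F(x'\hat\theta)=\hat s\,\chi(\eta_j+\delta)$ on $\{D=j\}$. Expanding $\chi$ to fourth order and using Step 2,
$$C_j\equiv E_jF(x'\hat\theta)-F(\eta_j)\approx-\dot\chi(\eta_j)E_j[\hat s\delta]-\tfrac12\lambda^2(\ddot\chi\dot\omega f)(\eta_j).\tag{A.12}$$

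**Step 4: Counterfactual probabilities.** For $j,l\in\{0,1\}$, expand $E_lF(\eta_j+b_j+\xi)$ to fourth order in $\xi$.

The linear term is $E_l[f(\eta_j+b_j)\tau\hat s]$. Here $E_l[\hat s\mid\mathcal F]=O_L(\kappa)$ and $f(\eta_j+b_j)\tau=f(\eta_j)\lambda+O_L(\kappa^{3/2})$. The term is therefore $\approx f(\eta_j)\lambda E_l\hat s\approx0$.

By (A.10), the next three moments of $\xi$ given $\mathcal F$ and $D=l$ are $\varsigma^2-\lambda^2\iota_l$, $0$ and $3\lambda^2$, up to $O_L(\kappa^{5/2})$. Thus, for some $Q_j$ not depending on $l$,
$$E_lF(\eta_j+b_j+\xi)\approx Q_j-\tfrac12\lambda^2\dot f(\eta_j)\iota_l.$$
For $l=j$ the left side is $\approx F(\eta_j)+C_j$, which determines $Q_j$. Averaging over $l$ and taking the difference over $j$,
$$E\hat\rho-\rho_0\approx C_1-C_0+\tfrac14\lambda^2(\iota_1-\iota_0)\{\dot f(\eta_1)+\dot f(\eta_0)\}.$$

For logit, $\chi=1$, so $C_j\approx0$, and $\iota=f$. This proves (i).

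For probit with $\eta_1=-\eta_0=\eta$, we have $\iota_0=\iota_1$, while $\dot\chi$ and $\ddot\chi\dot\omega f$ are odd. By (A.11) and (A.12), $C_1-C_0\approx-\lambda^2(\ddot\chi\dot\omega f)(\eta)$. The expansion in (ii) follows from $\iota(0)=2/\pi$ and
$$\omega(t)=\frac4{\sqrt{2\pi}}\Big(1+\frac{4-\pi}{2\pi}t^2+O(t^4)\Big).\qquad\square$$

### A.6 Proof of Proposition 3.5

**Part (i).** Sufficiency follows from Proposition 3.2 and (3.2), since location and scale can be absorbed into $\theta$.

For necessity, let $\alpha=(a,\beta)'$ and $t=a+\beta D$. Gaussian integration by parts gives $\rho=E[DF(t)]$. Hence $E\ddot m=E[D\dot f(t)]$ and $\nabla_\alpha\rho=E[Df(t)u]$. With $R\equiv D-\omega(t)\gamma_u'u$,
$$E[Rf(t)u]=0,\qquad\mathcal B(\alpha)=E[R\dot f(t)].\tag{A.13}$$

Fix $a$ and let $\beta\to0$. The vector $\gamma_u$ is smooth in $\beta$ and equals $(0,1/\omega(a))'$ at $\beta=0$. For some constants $c,\tilde c$, it follows that
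$$R=\beta\{c+\tilde cD-D^2\dot\omega(a)/\omega(a)\}+O(\beta^2(1+|D|^3)).$$
The first equation in (A.13) forces $\tilde c=0$ and $c=\dot\omega(a)/\omega(a)$. It also allows us to replace $\dot f(t)$ in the second equation by
$$\dot f(t)-f(t)\{\nu(a)+\dot\nu(a)(t-a)\}=\tfrac12f(a)\ddot\nu(a)(t-a)^2+O(|t-a|^3).$$
This bound holds for all $t$, because the left side grows at most linearly. Since $E[(1-D^2)D^2]=-2$,
$$\mathcal B(\alpha)=-\beta^3\,\frac{f(a)}{\omega(a)}\,\dot\omega(a)\,\ddot\nu(a)+O(\beta^4).$$
Thus $\mathcal B\equiv0$ implies $\dot\omega\,\ddot\nu\equiv0$.

If $\ddot\nu\equiv0$, then $\log f$ is quadratic and $F$ is normal. Otherwise $\omega$ is constant on some interval. There $\dot F=\omega F(1-F)$, so $F$ coincides with a logistic CDF. Extend this to the maximal interval on which the two coincide, and suppose it has a finite endpoint.

At that endpoint all derivatives of the two CDFs agree. For a logistic CDF, $\ddot\nu$ has exactly one zero, which is simple. Hence, for $F$ too, $\ddot\nu\ne0$ on a punctured neighborhood of the endpoint. So $\omega$ is constant on the whole neighborhood, contradicting maximality. Therefore $F$ is logistic on $\mathbb R$.

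**Part (ii).** Write $u=(1,\tilde u')'$ and $\alpha=(a,b')'$. For a function $h$ of $u$, let $\mathcal D[h]$ be $E[\partial h/\partial D]$ in the continuous case and $E[h|_{D=1}-h|_{D=0}]$ in the binary case.

Then $E[\dot\Lambda uu']\gamma_u=\mathcal D[\dot\Lambda u]$, with $\Lambda$ evaluated at $u'\alpha$. Using the first of these equations and $\ddot\Lambda=\dot\Lambda-2\Lambda\dot\Lambda$,
$$\mathcal B(\alpha)=-2\{\mathcal D[\Lambda\dot\Lambda]-E[\gamma_u'u\,\Lambda\dot\Lambda]\}.$$

Let $M(b)\equiv E[uu'e^{b'\tilde u}]$ and $\gamma(b)\equiv M(b)^{-1}\mathcal D[ue^{b'\tilde u}]$. As $a\to-\infty$, dominated convergence gives $\gamma_u\to\gamma(b)$ and $e^{-2a}\mathcal B(\alpha)\to-2J(b)$, where
$$J(b)\equiv\mathcal D[e^{2b'\tilde u}]-E[\gamma(b)'u\,e^{2b'\tilde u}].$$

Put $r\equiv\gamma(0)'u$ and $N(b)\equiv\mathcal D[e^{b'\tilde u}]-E[re^{b'\tilde u}]$. Both $J$ and $N$ are real analytic. We have $M(b)\{\gamma(b)-\gamma(0)\}=(N(b),\nabla N(b)')'$. Hence $N(0)=0$, $\nabla N(0)=0$, and
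$$J(b)=N(2b)-(N(b),\nabla N(b)')\,M(b)^{-1}E[ue^{2b'\tilde u}].$$
Moreover, $M(b)^{-1}E[ue^{2b'\tilde u}]=(1,b')'+O(\|b\|^2)$.

Suppose $N\not\equiv0$, and let $N_j$, $j\ge2$, be its lowest nonzero homogeneous Taylor term. By Euler's identity,
$$J(b)=(2^j-1-j)N_j(b)+O(\|b\|^{j+1}).$$
Thus $J\not\equiv0$, so $J(b)\ne0$ for almost every $b$. For each such $b$, the map $a\mapsto\mathcal B(\alpha)$ is not identically zero. It is real analytic, because $\Lambda$ is bounded and holomorphic on a strip around the real line, so it has countably many zeros. By Fubini's theorem, $\mathcal B\ne0$ almost everywhere.

It remains to show that $N\equiv0$ implies Assumption 2. Let $\tilde z$ be $u$ with $D$ removed. Since $E[ru]=\mathcal D[u]=e_2$, we have $r=(D-\varpi'\tilde z)/\sigma_D^2$, where $\varpi'\tilde z$ is the linear projection of $D$ and $\sigma_D^2$ is the residual variance.

In the continuous case, $N\equiv0$ gives $\partial_t\log Ee^{tr+c'\tilde z}=t/\sigma_D^2$ for all $t$ and $c$. Hence $r$ is centered normal and independent of $\tilde z$.

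In the binary case, uniqueness of Laplace transforms gives $E[rD\mid\tilde z]=1$ and $E[r(1-D)\mid\tilde z]=-1$. Hence $E[D\mid\tilde z]=\varpi'\tilde z$ and $\mathrm{Var}(D\mid\tilde z)=\sigma_D^2$.

Since $v$ is independent of $u$, Assumption 2 holds in both cases.

**Part (iii).** In both modifications, $H$ and $V$ remain block diagonal and $\gamma=(\gamma_u',0')'$. Solving $H\gamma=\nabla\rho(\theta_0)$ gives $w\,\omega\,\gamma'x=2(2D-1)$. Also $\dot\omega(0)=\dot f(0)=0$.

Suppose the weights in the two groups are $w_{(0)}\ne w_{(1)}$. The first term of (3.1) is $O(1/n)$ by (A.9), and the second gives
$$\frac{nB_n}p\to\frac{(\dot\omega f/\omega)(\eta_1)}{E[w\iota]}\left(w_{(1)}-\frac{E[w^2\iota]}{E[w\iota]}\right).$$
The last factor is nonzero, and $\dot\omega(\eta_1)\ne0$ for small $\eta_1\ne0$ by the expansion of $\omega$ in Section A.5.

If instead $w=1$ and $v\mid D=j\sim N(0,\varsigma_j^2I_p)$ with $\varsigma_0^2\neq\varsigma_1^2$, the second term of (3.1) vanishes. The first gives
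$$\frac{nB_n}p\to\frac{\dot f(\eta_1)(\varsigma_0^2-\varsigma_1^2)}{4E[\iota\,\varsigma_D^2]}\ne0.\qquad\square$$
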